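# Limits of explicit generalized Jacobians for the overlapping sparse group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-overlapping groups, the proximal mapping of the sparse group Lasso regularizer is a composition of two thresholding maps. Zhang, Zhang, Sun and Toh used this decomposition to construct an explicit surrogate for its generalized Jacobian. We study how far these two results extend to overlapping groups. For every family of groups and every point, the Clarke Jacobian has a least element, and the cone it generates at that element is linearly isomorphic to a product of completely positive cones. The largest order of these cones is a combinatorial invariant $\nu$ of the family. The proximal mapping is piecewise smooth if and only if $\nu=1$, so it has no decomposition into finitely many thresholding maps when $\nu\ge2$. When $\nu\ge5$, some Clarke Jacobian has no semidefinite representation. Finally, unless $\mathrm P=\mathrm{NP}$, every surrogate that contains the B-subdifferential and has a polynomial time membership test has worst-case error at least $1/2$ in the spectral norm. This holds for groups of size at most five, and a matrix interval attains the constant $1/2$.

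# 1 Introduction

This paper concerns the regularizer of the sparse group Lasso (SGLasso) problem

$$\min_{x\in\mathbb R^n}\ \frac12\|\mathcal Ax-b\|^2+p(x),\qquad p(x):=\lambda_1\|x\|_1+\lambda_2\sum_{l=1}^g w_l\|x_{G_l}\|,$$

where the groups $G_l$ are allowed to overlap. Regarding the $\ell_1$ term as a collection of singleton groups, we write

$$p(x)=\sum_{G\in\mathcal G}w_G\|x_G\|,\qquad w_G>0, \tag{1}$$

for a nonempty finite family $\mathcal G$ of nonempty subsets of $\{1,\ldots,n\}$. We abbreviate the proximal mapping $\mathrm{Prox}_p$ to $P$.

Zhang, Zhang, Sun and Toh [20] developed a semismooth Newton augmented Lagrangian method for the case in which the $G_l$ form a partition. Their Newton systems come from two facts. First, $P$ is a composition of two thresholding maps [19, 18]. Second, a formal chain rule applied to this composition gives an explicit set $\mathcal M(u)$, which they use as a surrogate for the Clarke Jacobian $\partial P(u)$. A similar surrogate had been used for the fused Lasso [10]. The stated final goal of [20] is the overlapping model, so it is natural to ask which overlaps allow a decomposition, and how accurate an explicit surrogate can be.

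Several partial answers are known. A decomposition exists for tree-structured groups [9], and Yu [18] studied when the proximal mapping of a sum is the composition of those of its summands. The Jacobian at generic points follows from the implicit function theorem [17]. Limiting Jacobians of the non-overlapping model are computed in [22]. On the negative side, testing membership in a Clarke subdifferential is hard for nonconvex piecewise affine functions [16]. We are not aware of an earlier description of $\partial P(u)$ for general overlaps, or of a lower bound on its complexity.

Our answers depend on one invariant. For $T\subseteq\{1,\ldots,n\}$, let $\Gamma_T$ be the graph on $T$ in which two features are adjacent if they belong to a common group *contained in $T$*. Define

$$\nu(\mathcal G):=\max\{|I| : T\text{ is a union of groups},\ \Gamma_T\text{ is connected},\ I\text{ is independent in }\Gamma_T\}. \tag{2}$$

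The non-overlapping SGLasso and tree-structured families have $\nu=1$. A chain of $g$ groups, in which neighbours overlap and each group has a feature of its own, has $\nu\ge g$, with or without the $\ell_1$ term.

We first prove that the cone generated by $\partial P(u)$ at its least element is always isomorphic to a product of completely positive cones (Theorem 3.1). The largest order that occurs is exactly $\nu$. For example, if $p(x)=\sum_{j=1}^k(x_0^2+x_j^2)^{1/2}$, then $\partial P(0,1,\ldots,1)$ generates the completely positive cone of order $k$.

We then show that $P$ is piecewise smooth exactly when $\nu=1$ (Theorem 4.1). In that case $\partial P(u)$ is an explicit affine image of a cube, and in the setting of [20] it equals $\mathcal M(u)$. When $\nu\ge2$, no finite composition of thresholding maps and smooth maps equals $P$.

Finally, we give lower bounds on descriptions of $\partial P(u)$. When $\nu\ge5$, it has no semidefinite representation at some point $u$ (Theorem 5.1). For every $\varepsilon>0$, it is NP-hard to distinguish a limiting Jacobian from a matrix at spectral distance at least $1/2-\varepsilon$ from $\partial P(u)$ (Theorem 5.3). The constant is sharp, since the interval between the least and greatest elements of $\partial P(u)$ is a surrogate with error at most $1/2$.

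These lower bounds concern the generalized Jacobian as a set. They do not exclude a fast Newton method for overlapping groups, which needs only one element per iteration. Lemma 2.1 supplies such an element once $P(u)$ is known.

Section 2 collects the tools. Section 3 proves the structure theorem, section 4 classifies the families with a piecewise smooth proximal mapping, and section 5 proves the lower bounds. Section 6 concludes.

**Notation.** The subspace of vectors supported in $S$ is $\mathbb R^S$, and $x_S$ is the projection of $x$ onto it. The vector of ones is $e$, and the unit vectors are $e_i$. Inequalities, $|x|$ and $x^\pm$ are componentwise for vectors. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order.

The B-subdifferential $\partial_BP(u)$ consists of the limits of $P'(u^t)$ along points of differentiability $u^t\to u$. It has a closed graph, and $\partial P(u):=\operatorname{conv}\partial_BP(u)$. A continuous map is *piecewise smooth* (*piecewise analytic*) if every point has a neighbourhood on which the map is a selection from finitely many $C^1$ (real analytic) maps defined on that whole neighbourhood. The completely positive cone $\mathcal{CP}_k$ is the convex cone generated by the matrices $\alpha\alpha^T$ with $\alpha\in\mathbb R^k_+$.

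# 2 Preliminaries

This section computes the Jacobian of $P$ where it exists and expresses it as an average of simple matrices. Recall that $x=P(u)$ if and only if

$$u=x+\sum_{G\in\mathcal G}z^G,\qquad z^G\in\mathbb R^G,\quad\|z^G\|\le w_G,\quad z^G=w_G\frac{x_G}{\|x_G\|}\ \text{ if }x_G\ne0. \tag{3}$$

In particular, $x_i\ne0$ implies $x_iu_i>0$. Moreover, $P$ commutes with sign changes of coordinates, so $|P(u)|=P(|u|)$.

For $H\succ0$ and a subspace $W$ with basis matrix $Z$, put $H^{[W]}:=Z(Z^THZ)^{-1}Z^T$. Equivalently,

$$\langle c,H^{[W]}c\rangle=\max_{h\in W}\{2\langle c,h\rangle-\langle h,Hh\rangle\}.$$

The map $H\mapsto H^{[W]}$ depends only on the quadratic form of $H$ on $W$, reverses order, and is homogeneous of degree $-1$. We write $H^{[S]}$ when $W=\mathbb R^S$.

For $x\in\mathbb R^n$, let $T(x)$ be the union of the groups on which $x$ vanishes, and let $F(x)$ be its complement. With $q_{ij}(x):=x_je_i-x_ie_j$, define

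$$H(x):=I+\sum_{G:\,x_G\ne0}\frac{w_G}{\|x_G\|^3}\sum_{\{i,j\}\subseteq G}q_{ij}(x)q_{ij}(x)^T,\qquad M(x):=H(x)^{[F(x)]}. \tag{4}$$

By Lagrange's identity, the term indexed by $G$ is the Hessian of $w_G\|x_G\|$. Its quadratic form is $h\mapsto w_G\operatorname{dist}(h_G,\mathbb Rx_G)^2/\|x_G\|$. If $x_i=0$, then the only nonzero entry in row $i$ of $H(x)$ is

$$H(x)_{ii}=1+\sum_{G\ni i,\ x_G\ne0}w_G/\|x_G\|. \tag{5}$$

Given a point $\bar u$, we use the following notation throughout:

$$\bar x:=P(\bar u),\qquad T:=T(\bar x),\qquad F:=F(\bar x),\qquad\mathcal G_0:=\{G:\bar x_G=0\}=\{G:G\subseteq T\}.$$

Let $p_0$ be the part of (1) indexed by $\mathcal G_0$, and let $p_1:=p-p_0$. Then $p_0$ is a norm on $\mathbb R^T$, and $p_1$ is analytic near $\bar x$. The gradient $\nabla p_1(x)$ vanishes on $T$ whenever $x_T=0$. Hence, with $K:=\partial p_0(0)$,

$$\bar u_F=\bar x+\nabla p_1(\bar x),\qquad\bar u_T\in K,\qquad P(\bar u_F+\zeta)=\bar x\quad\forall\,\zeta\in K. \tag{6}$$

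Finally, define the closed convex cone

$$N:=\{y\in\mathbb R^T:p_0(y)=\langle\bar u,y\rangle\}=\{y\in\mathbb R^T:\bar u_T\in\partial p_0(y)\}.$$

**Lemma 2.1.** *The map $P$ is differentiable at $\bar u$ if and only if $N=\{0\}$, and then $P'(\bar u)=M(\bar x)$. In general, $\partial_BP(\bar u)$ is the set of limits of $M(P(u^t))$ over all sequences $u^t\to\bar u$.*

*Proof.* If $N=\{0\}$, then $\bar u_T$ is interior to $K$ in $\mathbb R^T$. For $u$ near $\bar u$, the implicit function theorem gives a solution $x\in\mathbb R^F$ of $x+\nabla p_1(x)=u_F$ near $\bar x$. Since $u_T\in K$, this solution is $P(u)$. Its derivative at $\bar u$ is $M(\bar x)$.

Now let $0\ne y\in N$. For small $\tau\ge0$,

$$P(u^\tau)=\bar x+\tau y,\qquad u^\tau:=\bar x+\tau y+\nabla p_1(\bar x+\tau y)+\bar u_T=\bar u+\tau H(\bar x)y+O(\tau^2). \tag{7}$$

A derivative at $\bar u$ would therefore map $H(\bar x)y\in\mathbb R^T$ to $y$. By (6) it would also vanish on $\mathbb R^T$, a contradiction.

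At $\bar u_F+(1-\delta)\bar u_T$ with $0<\delta<1$, the proximal point is $\bar x$ and the corresponding cone is $\{0\}$. Thus $M(\bar x)\in\partial_BP(\bar u)$ for every $\bar u$. The last assertion follows because $\partial_BP$ has a closed graph. $\square$

The next lemma is a weak form of the matrix-forest theorem [6]. The interpretation of a Laplacian resolvent as an average over random partitions appears in [4, 12]. We include a short proof.

**Lemma 2.2.** *Let $D\succ0$ be diagonal, and put $\Pi(y):=yy^T/\langle y,Dy\rangle$ for $y\ne0$. Let $v$ have support $S$, let $(S,E)$ be a graph, and let $L=\sum_{\{i,j\}\in E}\gamma_{ij}q_{ij}(v)q_{ij}(v)^T$ with $\gamma_{ij}>0$. Then $(D+L)^{[S]}$ is a convex combination of the matrices*

$$\sum_{B\in\pi}\Pi(v_B),$$

*where $\pi$ ranges over the partitions of $S$ into connected sets. As $\tau\downarrow0$, $(D+L/\tau)^{[S]}$ tends to the matrix given by the partition into connected components.*

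*Proof.* For $H\succ0$, a subspace $W$, a vector $q$ and $\gamma>0$, the Sherman–Morrison formula gives

$$(H+\gamma qq^T)^{[W]}=\theta H^{[W]}+(1-\theta)H^{[W\cap q^\perp]},\qquad\theta=\frac1{1+\gamma\langle q,H^{[W]}q\rangle}.$$

Removing the terms of $L$ one at a time, we obtain a convex combination of the matrices $D^{[W_J]}$ with $J\subseteq E$, where

$$W_J:=\{h\in\mathbb R^S:h_i/v_i=h_j/v_j\ \ \forall\,\{i,j\}\in J\}.$$

The vectors $v_B$, with $B$ a component of $(S,J)$, form a $D$-orthogonal basis of $W_J$. Hence $D^{[W_J]}=\sum_B\Pi(v_B)$. The limit in the last assertion is $D^{[W_E]}$, because $W_E=\mathbb R^S\cap\ker L$. $\square$

**Lemma 2.3.** *If $|u|\le u'$, then $|P(u)|\le P(u')$.*

*Proof.* Let $x\ge0$. By (5), $M(x)$ is the sum of a nonnegative diagonal matrix and $H(x)^{[\operatorname{supp}x]}$. The latter has nonnegative entries by Lemma 2.2 with $D=I$. Thus the Lipschitz map $P$ has an entrywise nonnegative Jacobian almost everywhere on the positive orthant. It is therefore order preserving on $\mathbb R^n_+$, and $|P(u)|=P(|u|)\le P(u')$. $\square$

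# 3 Generalized Jacobian of $\mathrm{Prox}_p(\cdot)$ for arbitrary groups

Fix $\bar u$. Changing signs of coordinates only conjugates the Jacobians, so we assume that $\bar u\ge0$. Let $D\succeq I$ be the diagonal part of $H(\bar x)$, and define $\Pi$ as in Lemma 2.2. We begin by showing that $N$ is a copy of an orthant.

**Lemma 3.1.** *The cone $N$ is generated by vectors $\xi^1,\ldots,\xi^k\ge0$, with $k\ge0$, whose supports are connected, pairwise disjoint and pairwise nonadjacent in $\Gamma_T$. These supports lie in $\operatorname{supp}\bar u$.*

*Proof.* If $y\in N$ and $y_i\ne0$, then $\bar u_i=y_i\sum_{G\in\mathcal G_0,\,G\ni i}w_G/\|y_G\|$. Hence $y_i>0$ and $\bar u_i>0$.

Choose $y^*\in N$ whose support $U$ contains the supports of all elements of $N$. Let $U_1,\ldots,U_k$ be the components of the subgraph of $\Gamma_T$ induced by $U$. A group in $\mathcal G_0$ meets at most one $U_j$, so $p_0(y^*)=\sum_jp_0(y^*_{U_j})$. Since $p_0\ge\langle\bar u,\cdot\rangle$ on $\mathbb R^T$, each $y^*_{U_j}$ belongs to $N$.

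For any $y\in N$ we have $p_0(y+y^*)=p_0(y)+p_0(y^*)$. Equality in the triangle inequality makes $y_G$ a multiple of $y^*_G$ for each $G\in\mathcal G_0$. Thus $y_i/y_i^*$ is constant on each $U_j$, and the vectors $y^*_{U_j}$ generate $N$. $\square$

We call the $\xi^j$ *atoms* and scale them so that $\Xi:=[\xi^1,\ldots,\xi^k]$ satisfies $\Xi^TD\Xi=I$.

By Lemma 2.3, the set

$$S^*:=T\cap\operatorname{supp}P(\bar u+\varepsilon e)$$

is the same for all small $\varepsilon>0$, and it contains $T\cap\operatorname{supp}P(u)$ for all $u$ near $\bar u$. We call the components of the subgraph of $\Gamma_T$ induced by $S^*$ *clusters*. By (7), each atom is supported in a cluster. Let $S_1,\ldots,S_c$ be the clusters that contain atoms, let $k_a$ be the number of atoms in $S_a$, and order the atoms by cluster.

The following estimate separates the regular and singular parts of $M(x)$. Suppose that $x\to\bar x$ with $S:=T\cap\operatorname{supp}x$ fixed. Then

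$$M(x)=M(\bar x)+(D+L(x))^{[S]}+o(1), \tag{8}$$

where

$$L(x):=\sum_{G\in\mathcal G_0,\ G\cap S\ne\emptyset}\frac{w_G}{\|x_G\|^3}\sum_{\{i,j\}\subseteq G\cap S}q_{ij}(x)q_{ij}(x)^T.$$

To prove (8), note that $F\cup S\subseteq F(x)$. Any other $i\in F(x)$ has $x_i=0$ and belongs to a group with $0<\|x_G\|\to0$. By (5), its contribution to $M(x)$ tends to zero. On $\mathbb R^{F\cup S}$, the form $H(x)$ equals $I+\nabla^2p_1(x)+L(x)$, which lies between $(1-o(1))(H(\bar x)+L(x))$ and $(1+o(1))(H(\bar x)+L(x))$. The matrix $H(\bar x)+L(x)$ dominates $I$, is block diagonal with respect to $F$ and $S$, and equals $D+L(x)$ on $S$. This gives (8).

**Lemma 3.2.** *Let $v\in\mathbb R^T$ and $\zeta\in\partial p_0(v)$. Then*

$$M(\bar x)+\sum_B\Pi(v_B)\in\partial_BP(\bar u_F+\zeta),$$

*where the sum is over the components of the subgraph of $\Gamma_T$ induced by $\operatorname{supp}v$.*

*Proof.* Put $x=\bar x+\tau v$. Then $x=P(x+\nabla p_1(x)+\zeta)$, and the argument of $P$ tends to $\bar u_F+\zeta$ as $\tau\downarrow0$. Since $L(x)=L(v)/\tau$, the claim follows from (8) and Lemmas 2.1 and 2.2. $\square$

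**Lemma 3.3.** *Every element of $\partial_BP(\bar u)-M(\bar x)$ is a convex combination of matrices $\sum_B\Pi(y^B)$. In each such sum, the sets $B\subseteq S^*$ are pairwise disjoint and connected in $\Gamma_T$, and $0\ne y^B\in N\cap\mathbb R^B$. Empty sums are allowed.*

*Proof.* Let $u^t\to\bar u$, $x^t=P(u^t)$ and $M(x^t)\to M(\bar x)+R$. We pass to subsequences freely. We may assume that $S=T\cap\operatorname{supp}x^t\subseteq S^*$ is fixed. By (8), $R=\lim R^t$ with $R^t=(D+L(x^t))^{[S]}$.

Apply Lemma 2.2 to $R^t$ and let the coefficients and the unit vectors converge. This gives

$$R=\sum_\pi\theta_\pi\sum_{B\in\pi}\Pi(y^B),\qquad y^B=\lim x^t_B/\|x^t_B\|,$$

where we keep only the partitions with $\theta_\pi>0$. All terms are positive semidefinite, so each $y^B$ lies in the range of $R$. It remains to show that $y^B\in N$.

Let $z^{G,t}\to z^G$ be the vectors in (3). Then $\sum_{G\in\mathcal G_0}z^G=\bar u_T$. If $G\in\mathcal G_0$ meets $S$, then $\|z^G\|=w_G$ and $z^G$ is supported in $S$. Moreover $z^G\ge0$. Indeed, for $i\in S$, the numbers $z_i^{G,t}$ with $i\in G\in\mathcal G_0$ have a common sign, and their sum tends to $\bar u_i\ge0$.

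Take any $h=R\omega$ and put $h^t=R^t\omega$. Then

$$\sum_{G\in\mathcal G_0,\ G\cap S\ne\emptyset}\frac{w_G}{\|x^t_G\|}\operatorname{dist}(h^t_G,\mathbb Rz^{G,t})^2=\langle h^t,L(x^t)h^t\rangle\le\langle\omega,h^t\rangle=O(1).$$

Since $x_G^t\to0$, we get $h_G\in\mathbb Rz^G$ for these groups, and hence $h^\pm_G\in\mathbb R_+z^G$. The other groups in $\mathcal G_0$ have $h_G=0$. Therefore $p_0(h^\pm)=\sum_{G\in\mathcal G_0}\langle z^G,h^\pm\rangle=\langle\bar u,h^\pm\rangle$, that is, $h^\pm\in N$.

Apply this to $h=y^B$. If $h_i<0$, then Lemma 3.1 applied to $h^-$ gives $\bar u_i>0$. But then $x_i^t\ge0$ for large $t$, a contradiction. Hence $y^B=h^+\in N$. $\square$

To state the main result of this section, define

$$\mathcal S_k:=\{X\in\mathcal{CP}_k:\operatorname{tr}X\le1\},$$

$$\mathcal N_k:=\operatorname{conv}\Big\{\sum_j\alpha^j(\alpha^j)^T:\ \alpha^j\in\mathbb R^k_+\text{ are unit vectors with disjoint supports}\Big\},$$

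where the empty sum is allowed. Thus $\mathcal S_k\subseteq\mathcal N_k\subseteq\{X\in\mathcal{CP}_k:X\preceq I\}$ and $\mathcal S_1=\mathcal N_1=[0,1]$. A product of such sets denotes a set of block diagonal matrices.

**Theorem 3.1.** *For every regularizer (1) and every $\bar u\ge0$,*

$$\partial P(\bar u)=M(\bar x)+\Xi\,\mathcal C\,\Xi^T,$$

*where $\mathcal C$ is a compact convex set with $I\in\mathcal C$ and*

$$\mathcal S_{k_1}\times\cdots\times\mathcal S_{k_c}\ \subseteq\ \mathcal C\ \subseteq\ \mathcal N_{k_1}\times\cdots\times\mathcal N_{k_c}. \tag{9}$$

*Consequently, $\mathcal C$ generates the cone $\mathcal{CP}_{k_1}\times\cdots\times\mathcal{CP}_{k_c}$. The least and greatest elements of $\partial P(\bar u)$ in the semidefinite order are $M(\bar x)$ and $M(\bar x)+\Xi\Xi^T$.*

*Proof.* If $y=\Xi\alpha\ne0$, then $\Pi(y)=\Xi\alpha\alpha^T\Xi^T/\|\alpha\|^2$. A connected subset of $S^*$ lies in one cluster. Lemma 3.3 therefore gives the representation and the second inclusion in (9). Lemma 3.2 with $v=\Xi e$ and $\zeta=\bar u_T$ gives $I\in\mathcal C$.

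For the first inclusion, choose $A\subseteq\{1,\ldots,c\}$ and $0\ne y^a\in N\cap\mathbb R^{S_a}$ for $a\in A$. By convexity, it suffices to prove that

$$M(\bar x)+\sum_{a\in A}\Pi(y^a)\in\partial_BP(\bar u). \tag{10}$$

Let $x^\varepsilon=P(\bar u+\varepsilon e)$. Along a sequence $\varepsilon\downarrow0$, the vectors $z^{G,\varepsilon}$ in (3) converge to vectors $z^G$ with $\sum_{G\in\mathcal G_0}z^G=\bar u_T$. Put

$$v^\varepsilon:=\sum_{a\in A}\big(y^a+x^\varepsilon_{S_a}\big).$$

The components of its support are the sets $S_a$ with $a\in A$, and $v^\varepsilon_{S_a}\to y^a$. For $G\in\mathcal G_0$, let $\zeta^{G,\varepsilon}$ be $w_Gv_G^\varepsilon/\|v_G^\varepsilon\|$ if $v_G^\varepsilon\ne0$, and $z^G$ otherwise. The sum $\zeta^\varepsilon$ of these vectors belongs to $\partial p_0(v^\varepsilon)$.

We claim that $\zeta^{G,\varepsilon}\to z^G$. A group in $\mathcal G_0$ meets at most one cluster, and we need only consider a group meeting some $S_a$ with $a\in A$.

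Case 1: $y^a_G=0$. Then $v_G^\varepsilon=x_G^\varepsilon$, so $\zeta^{G,\varepsilon}=z^{G,\varepsilon}$.

Case 2: $y^a_G\ne0$. Then $\zeta^{G,\varepsilon}\to w_Gy^a_G/\|y^a_G\|$. This limit is $z^G$, because $p_0(y^a)=\sum_{G'\in\mathcal G_0}\langle z^{G'},y^a\rangle$ forces equality in each Cauchy–Schwarz inequality.

Thus $\zeta^\varepsilon\to\bar u_T$. Lemma 3.2 and the closedness of the graph of $\partial_BP$ give (10). $\square$

**Proposition 3.1.** *For any positive weights, the largest value of $k_a$ over all points $\bar u$ and all clusters is $\nu(\mathcal G)$.*

*Proof.* A cluster lies in a component $T'$ of $\Gamma_T$. This component is a union of groups, and $\Gamma_{T'}$ is the subgraph of $\Gamma_T$ induced by it. Choosing one feature from each atom of the cluster gives an independent set, so $k_a\le\nu$.

Conversely, let $T$ and $I$ attain the maximum in (2). Put $\bar x=e-e_T$, so that $T(\bar x)=T$, and define $p_0,p_1$ accordingly. Let $v^\delta=e_I+\delta e_T$, and let $\zeta\in K$ be a limit point of $\nabla p_0(v^\delta)$ as $\delta\downarrow0$. Then $\bar u:=\bar x+\nabla p_1(\bar x)+\zeta$ is nonnegative and $P(\bar u)=\bar x$.

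Since $\Gamma_T$ is connected, Lemma 3.2 and a passage to the limit give $M(\bar x)+\Pi(e_I)\in\partial_BP(\bar u)$. By Theorem 3.1, $I$ is a union of supports of atoms from a single cluster. These supports are connected and $I$ is independent, so they are singletons. The cluster therefore contains at least $|I|$ atoms. $\square$

# 4 The families with a piecewise smooth proximal mapping

We now determine when $P$ is piecewise smooth, and then draw the consequences for the decomposition and the surrogate in [20].

## 4.1 The classification

**Theorem 4.1.** *For a regularizer (1), the following statements are equivalent.*

*(i) $\nu(\mathcal G)=1$.*

*(ii) Whenever two groups $G,G'$ intersect, any two features of $G\cup G'$ belong to a common group contained in $G\cup G'$.*

*(iii) $P$ is piecewise analytic.*

*(iv) $P$ is piecewise smooth.*

*(v) $\partial P(u)$ is a polytope for every $u$.*

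*When they hold, for every $\bar u\ge0$,*

$$\partial P(\bar u)=\Big\{M(\bar x)+\sum_{j=1}^k\theta_j\xi^j(\xi^j)^T:\ \theta\in[0,1]^k\Big\}. \tag{11}$$

*Proof.* Taking $T=G\cup G'$ in (2) shows that (i) implies (ii). Under (ii), every $\Gamma_T$ is a disjoint union of cliques, which gives (i).

Statement (iii) implies (iv). The Clarke Jacobian of a piecewise smooth map is the convex hull of finitely many Jacobians of its pieces [15, Proposition 4.3.1], so (iv) implies (v). For $k\ge2$, the cone $\mathcal{CP}_k$ has infinitely many extreme rays. Theorem 3.1 and Proposition 3.1 therefore show that (v) implies (i), and that (i) implies (11).

It remains to derive (iii) from (ii). Fix $\bar u$. We construct a finite list of analytic maps, defined near $\bar u$, such that every sequence $u^t\to\bar u$ has a subsequence on which $P$ agrees with one of them. This suffices, since otherwise some sequence would avoid all of them.

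Let $x^t=P(u^t)$. Passing to a subsequence, assume that $S=T\cap\operatorname{supp}x^t$ and the signs of $x^t$ are fixed, and that $|x_i^t|/|x_j^t|$ converges in $[0,\infty]$ for all $i,j\in S$.

*Step 1: a forest of scales.* For $C\subseteq S$, let

$$\mathcal G[C]:=\{G\in\mathcal G_0:\emptyset\ne G\cap S\subseteq C\}.$$

These are the groups that meet $C$ and are contained in $C\cup(T\setminus S)$. By (ii), being equal or sharing a member of $\mathcal G[C]$ is an equivalence relation on $C$. Call its classes the *parts* of $C$. Each member of $\mathcal G[C]$ belongs to $\mathcal G[C']$ for exactly one part $C'$, and any two features of a part $C'$ share a member of $\mathcal G[C']$.

Build a rooted forest whose roots are the parts of $S$. The *head* of a node $C$ is the nonempty set

$$C^\circ:=\{i\in C:\lim|x_i^t|/\|x_C^t\|>0\},$$

and its children are the parts of $C\setminus C^\circ$. The heads partition $S$. Descending from a root, we find for each $G\in\mathcal G[S]$ a unique node $C$ with $G\in\mathcal G[C]$ and $G\cap C^\circ\ne\emptyset$. We say that $C$ *owns* $G$. By construction,

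$$\text{any distinct }i\in C,\ j\in C^\circ\text{ share a group owned by }C. \tag{12}$$

*Step 2: new coordinates.* For $x=x^t$, put $\rho_C=\|x_{C^\circ}\|$ and $\eta^C=x_{C^\circ}/\rho_C$. Let $s_C=\rho_C$ if $C$ is a root, and $s_C=\rho_C/\rho_{C'}$ if $C$ has parent $C'$. Then

$$x=\Psi(x_F,s,\eta):=x_F+\sum_C\Big(\prod_{\text{nodes }C'\supseteq C}s_{C'}\Big)\eta^C.$$

Each $\eta^C$ ranges over a unit sphere, so the coordinates range over a manifold of dimension $|F|+|S|$. Along our sequence they converge to a point $(\bar x,0,\bar\eta)$, where $\bar\eta^C$ has support $C^\circ$.

If $C$ owns $G$, then

$$x_G/\rho_C=\eta_G^C+\sum_{C'\text{ child of }C}s_{C'}\eta_G^{C'}+O(\|s\|^2).$$

This is a polynomial in the new coordinates. Its norm is $\|\eta^C_G\|+O(\|s\|^2)$, and $\bar\eta^C_G\ne0$. Thus $x_G/\|x_G\|$ extends analytically to a neighbourhood of $(\bar x,0,\bar\eta)$. The equations of (3) indexed by $F\cup S$ therefore take the form

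$$u_{F\cup S}=\Phi(x_F,s,\eta)$$

with $\Phi$ analytic.

*Step 3: $\Phi$ is locally invertible.* Define $p_C(\eta):=\sum_{G\text{ owned by }C}w_G\|\eta_G\|$ on $\mathbb R^{C^\circ}$. The expansion above gives

$$\Phi_{C^\circ}=\nabla p_C(\eta^C)+s_CD^C\eta^C+O(\|s\|^2),$$

where $D^C$ is diagonal and analytic. Its entries are

$$D^C_{ii}=\begin{cases}1+\sum_{G\notin\mathcal G_0,\ G\ni i}w_G/\|x_G\|,&C\text{ a root},\\[2pt] \sum_{G\ni i,\ G\text{ owned by }C'}w_G/\|\eta^{C'}_G\|,&C\text{ a child of }C'.\end{cases}$$

They are positive, in the second case by (12). The derivative of $\Phi$ at $(\bar x,0,\bar\eta)$ is block diagonal. One block is the positive definite restriction of $H(\bar x)$ to $F$. The block of a node $C$ is

$$(\dot s,\dot\eta)\mapsto\nabla^2p_C(\bar\eta^C)\dot\eta+\dot sD^C\bar\eta^C,\qquad\dot\eta\perp\bar\eta^C.$$

By (12) and the Hessian formula in (4), the kernel of $\nabla^2p_C(\bar\eta^C)$ is $\mathbb R\bar\eta^C$. If the displayed vector vanishes, its inner product with $\bar\eta^C$ gives $\dot s=0$, and then $\dot\eta=0$. Hence $\Phi$ has an analytic local inverse, and $P(u^t)=\Psi(\Phi^{-1}(u^t_{F\cup S}))$ for large $t$.

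*Step 4: finiteness.* There are finitely many choices of $S$, the forest and the heads. For each choice, $\nabla p_C(\bar\eta^C)=\bar u_{C^\circ}$. If $\eta$ and $\eta'$ are two unit solutions with support $C^\circ$, then $p_C(\eta+\eta')=p_C(\eta)+p_C(\eta')$. They are thus positively proportional on each group owned by $C$. When $|C^\circ|\ge2$, (12) gives $\eta=\eta'$. When $|C^\circ|=1$, there are only two unit vectors. So only finitely many maps $\Psi\circ\Phi^{-1}$ occur. $\square$

Condition (ii) holds for tree-structured families. It also holds for some families with crossing groups, such as all intervals of $\{1,\ldots,n\}$ and all subsets of a fixed size. It fails for $\{1,2\},\{2,3\}$.

## 4.2 Consequences for the decomposition and the surrogate

**Corollary 4.1.** *If $\nu(\mathcal G)\ge2$, then $P$ is not a finite composition of piecewise smooth maps between Euclidean spaces. In particular, it cannot be assembled from finitely many linear maps and coordinatewise or groupwise soft thresholding maps, with any fixed thresholds and in any order.*

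*Proof.* The maps listed are piecewise smooth, and this property is preserved by composition. Apply Theorem 4.1. $\square$

**Remark 4.1.** For disjoint groups and $\lambda_1,\lambda_2>0$, formula (11) shows that the surrogate $\mathcal M(u)$ of [20, (10)] equals $\partial P(u)$; compare the limiting Jacobians in [22]. Both sets are products over the groups, so consider one group, with $u\ge0$, $\omega=\lambda_2w_l$ and $v=(u-\lambda_1e)^+$.

- If $\|v\|<\omega$, there is no atom, and the set is $\{0\}$.
- If $\|v\|=\omega$, the only atom is $v/\omega$, and the set is $\{\theta vv^T/\omega^2:0\le\theta\le1\}$.
- If $\|v\|>\omega$, the atoms are $(1-\omega/\|v\|)^{1/2}e_i$ for $u_i=\lambda_1$. The set consists of the matrices $(1-\omega/\|v\|)\Theta+\omega vv^T/\|v\|^3$ with $\Theta\in\partial\mathrm{Prox}_{\lambda_1\|\cdot\|_1}(u)$.

These are the three cases in the proof of [20, Theorem 3.1].

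# 5 Lower bounds for overlapping groups

We give an unconditional lower bound for exact descriptions of $\partial P(u)$. We then compute $\partial P(u)$ for a class of regularizers, and use this computation to bound the accuracy of surrogates.

## 5.1 Semidefinite representations

A set is *semidefinite representable* if it is the projection of the solution set of a linear matrix inequality. Affine images and dual cones of such sets are again semidefinite representable [11]. Bodirsky, Kummer and Thom [5] proved that the copositive cone, which is the dual of $\mathcal{CP}_k$, is not semidefinite representable for $k\ge5$.

**Theorem 5.1.** *If $\nu(\mathcal G)\ge5$, then for any positive weights there is a point $\bar u$ at which $\partial P(\bar u)$ is not semidefinite representable.*

*Proof.* By Proposition 3.1, choose $\bar u$ with some $k_a\ge5$. The affine map $Y\mapsto\Xi^TD(Y-M(\bar x))D\Xi$ sends $\partial P(\bar u)$ onto $\mathcal C$. By (9), the dual cone of the projection of $\mathcal C$ onto its $a$-th block is the copositive cone of order $k_a$. $\square$

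The theorem applies, for instance, to a chain of five overlapping groups, each with a feature of its own.

## 5.2 An exact formula for regularizers defined by graphs

Let $\Lambda=(V,E)$ be a finite graph without loops; parallel edges are allowed. Take one feature for each vertex and one for each edge. For $j\in V$, let $G_j$ consist of $j$ and the edges incident with $j$. Fix $\lambda_1\ge0$ and put

$$p_\Lambda(x):=\lambda_1\|x\|_1+\sum_{j\in V}\|x_{G_j}\|,\qquad u_\Lambda:=\lambda_1e+e_V,\qquad P_\Lambda:=\mathrm{Prox}_{p_\Lambda}.$$

Penalties of this type are used to impose a hierarchy between main effects and interactions [21, 13]. Every feature belongs to at most two of the groups $G_j$.

Let $\mathcal P(\Lambda)$ be the set of matrices $\sum_ay^a(y^a)^T$, where the $y^a\ge0$ are unit vectors supported in pairwise disjoint connected sets $V_a\subseteq V$. The support of $y^a$ may be a proper subset of $V_a$, and the sum may be empty.

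**Theorem 5.2.** *It holds that $\mathcal P(\Lambda)\subseteq\partial_BP_\Lambda(u_\Lambda)$ and $\partial P_\Lambda(u_\Lambda)=\operatorname{conv}\mathcal P(\Lambda)$.*

*Proof.* We have

$$p_\Lambda(y)-\langle u_\Lambda,y\rangle=\lambda_1\sum_i(|y_i|-y_i)+\sum_{j\in V}(\|y_{G_j}\|-y_j)\ge0.$$

Hence $\bar x=0$, $M(\bar x)=0$, $D=I$ and $N=\mathbb R^V_+$.

Given $y^a$ and $V_a$, let $E_a$ be the set of edges with both ends in $V_a$, and put

$$v^\delta:=\sum_a(y^a+\delta e_{V_a}+\delta^2e_{E_a}).$$

The components of its support in $\Gamma_T$ are the sets $V_a\cup E_a$. If $j\in V_a$, then $v^\delta_{G_j}/\|v^\delta_{G_j}\|\to e_j$ as $\delta\downarrow0$. For every other vertex $j$ we have $v^\delta_{G_j}=0$, and we choose the subgradient $e_j$. Choosing $\lambda_1e$ for the $\ell_1$ term, we obtain elements of $\partial p_\Lambda(v^\delta)$ that tend to $u_\Lambda$. Lemma 3.2 and a passage to the limit prove the first assertion.

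For the reverse inclusion, we refine the proof of Lemma 3.3. Write $x=x^t$. If $x_{G_j}\ne0$, then coordinate $j$ of (3) and $u_j^t\to\lambda_1+1$ imply $x_j/\|x_{G_j}\|\to1$. Thus $x_f/x_j\to0$ for every edge $f\in G_j$. For two such edges,

$$q_{ff'}(x)=\frac{x_{f'}}{x_j}q_{fj}(x)-\frac{x_f}{x_j}q_{f'j}(x).$$

Let $L'$ be obtained from $L(x)$ by deleting all terms indexed by two edges. The identity gives $L'\preceq L(x)\preceq(1+o(1))L'$. The limit $R$ is therefore unchanged if we apply Lemma 2.2 to $L'$.

The resulting sets $B$ are connected in the vertex–edge incidence graph. As before, $y^B$ lies in the range of $R$ and hence in $N$. It is thus supported in $B\cap V$, which is connected in $\Lambda$. Therefore $R\in\operatorname{conv}\mathcal P(\Lambda)$. $\square$

For the complete graph on $k$ vertices, this gives $\mathcal C=\mathcal N_k$. Hence the upper bound in (9) is attained.

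## 5.3 The best possible accuracy of a surrogate

For a set $\mathcal M\supseteq\partial_BP(u)$, define its *error* to be $\sup_{X\in\mathcal M}\operatorname{dist}(X,\partial P(u))$, measured in the spectral norm. By Remark 4.1, the surrogate of [20] has error zero. For arbitrary groups, Theorem 3.1 provides the surrogate

$$\{X:M(\bar x)\preceq X\preceq M(\bar x)+\Xi\Xi^T\}. \tag{13}$$

Its midpoint belongs to $\partial P(\bar u)$, and $\|\Xi\Xi^T\|\le1$ because $D\succeq I$. Its error is therefore at most $1/2$.

To show that this cannot be improved, we need a gap version of the disjoint paths problem in which all pairs can be routed in the positive case. Our proof follows the high girth method of Andrews and Zhang [2], developed further in [1], applied to the conflict graph of [8]. We give the details to obtain exactly the statement required.

**Lemma 5.1.** *Fix $\eta\in(0,1/4)$. Given a graph of maximum degree at most four and $r$ pairs of terminals, all $2r$ of them distinct, it is NP-hard to distinguish the following cases:*

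*(a) all $r$ pairs can be joined by vertex-disjoint paths;*

*(b) at most $4\eta r$ pairs can be joined by vertex-disjoint paths.*

*Proof.* We use a standard consequence of the PCP theorem [3] and parallel repetition [14]; see [7, section 2]. There are constants $\kappa$ and $\Delta$, depending on $\eta$, for which the following problem is NP-hard. We are given $R$ constraints, each on two variables over an alphabet of size $\kappa$, with each variable in at most $\Delta$ constraints. We must distinguish satisfiable systems from systems in which no assignment satisfies more than $\eta R$ constraints.

An *option* of a constraint is a satisfying assignment of its two variables. We may assume that each constraint has one. A *conflict* is a pair of options of distinct constraints that disagree on a common variable. Each constraint is involved in at most $\Delta':=2\Delta\kappa^4$ conflicts. Orient the conflicts arbitrarily. Colour them greedily with $2\Delta'$ colours, so that conflicts involving a common constraint receive different colours.

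*Step 1: a fixed family of permutations.* Put $\delta=\eta/\kappa^2$, $d=\lceil2/\delta^2\rceil$ and $\ell=\lceil\Delta'd/\eta\rceil$. We claim that there are an integer $m$ and permutations $\sigma_{\chi,h}$ of $\{1,\ldots,m\}$, for each colour $\chi$ and $1\le h\le d$, with two properties.

(P1) If $|J|,|J'|\ge\delta m$, then for each $\chi$ there is an $h$ with $\sigma_{\chi,h}(J)\cap J'\ne\emptyset$.

(P2) At most $\eta m$ points are fixed by some nonempty reduced word of length at most $\ell$ in the letters $\sigma_{\chi,h}^{\pm1}$.

Choose the permutations independently and uniformly. Then (P1) fails with probability at most $2\Delta'4^m\exp(-d\delta^2m)$, which tends to zero as $m\to\infty$.

For (P2), fix a point and a reduced word, and expose the trajectory one letter at a time. Until a point repeats, each step uses an unexposed value, and it hits a visited point with probability at most $\ell/(m-\ell)$. The point is thus fixed with probability at most $\ell^2/(m-\ell)$. The number of words does not depend on $m$, so the expected number of exceptional points is bounded. By Markov's inequality, both properties hold for some $m$ and some permutations. They depend only on $\eta$ and are built into the reduction.

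*Step 2: the graph.* For each constraint $\varphi$ and each $1\le i\le m$, build a *ladder* $(\varphi,i)$. It has two disjoint paths, called *rails*, each with one vertex for every option of $\varphi$. For each option, a further path, its *rung*, joins the two corresponding rail vertices. The first vertices of the two rails form a terminal pair. Thus $r=Rm$.

Consider a conflict of colour $\chi$, oriented from option $o$ of $\varphi$ to option $o'$ of $\varphi'$. For every $i$ and $h$, create a vertex, called a *crossing*. Insert it into the rung of $o$ in $(\varphi,i)$ and into the rung of $o'$ in $(\varphi',\sigma_{\chi,h}(i))$. The crossings on a rung are ordered arbitrarily.

The graph has maximum degree at most four and at most $\Delta'dr$ crossings. Each edge belongs to exactly one ladder.

*Step 3: satisfiable systems.* In every ladder, use the rails and the rung selected by a satisfying assignment. The selected options have no conflict, so the resulting $r$ paths are disjoint.

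*Step 4: systems of value at most $\eta R$.* Take any family of disjoint simple paths joining terminal pairs. Each path starts and ends in its own ladder, and it changes ladders only at crossings.

Case 1: the path changes ladders more than $\ell$ times. It then uses more than $\ell$ crossings. There are at most $\Delta'dr/\ell\le\eta r$ such paths.

Case 2: the path of $(\varphi,i)$ changes ladders between $1$ and $\ell$ times. The changes spell a word in the letters $\sigma_{\chi,h}^{\pm1}$ that fixes $i$. Two consecutive inverse letters would come from the same conflict, by the colouring, and then from the same crossing. This is impossible on a simple path, so the word is reduced. By (P2), there are at most $\eta r$ such paths.

Case 3: the path stays in its ladder. It then contains a whole rung, and we assign it the corresponding option. Call an option *popular* if it is assigned to at least $\delta m$ paths. By (P1) and disjointness, two popular options cannot conflict. Choosing one popular option for each constraint that has one gives a consistent assignment, so there are at most $\eta R$ such constraints. They account for at most $\eta r$ paths. Every other constraint accounts for at most $\kappa^2\delta m=\eta m$ paths.

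The three cases give at most $4\eta r$ paths in total. $\square$

**Theorem 5.3.** *Fix $\varepsilon\in(0,1/2)$ and a rational $\lambda_1\ge0$. Given a graph $\Lambda$ of maximum degree at most four and a symmetric matrix $X$ with entries in $\{0,1/2\}$, it is NP-hard to distinguish*

$$X\in\partial_BP_\Lambda(u_\Lambda)\qquad\text{from}\qquad\operatorname{dist}\big(X,\partial P_\Lambda(u_\Lambda)\big)\ge\tfrac12-\varepsilon.$$

*Consequently, unless $\mathrm P=\mathrm{NP}$, any sets $\mathcal M_\Lambda\supseteq\partial_BP_\Lambda(u_\Lambda)$ with a polynomial time membership test have errors whose supremum over these graphs is at least $1/2$. The sets $\{X:0\preceq X\preceq\operatorname{Diag}(e_V)\}$ have such a test and have error at most $1/2$.*

*Proof.* Apply Lemma 5.1 with $\eta=\varepsilon/2$. For the terminal pairs $(i_a,j_a)$, put

$$X:=\frac12\sum_{a=1}^r(e_{i_a}+e_{j_a})(e_{i_a}+e_{j_a})^T,\qquad Z:=\sum_{a=1}^r(e_{i_a}e_{j_a}^T+e_{j_a}e_{i_a}^T).$$

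In case (a), take the vertex sets of the paths as the sets $V_a$. Then $X\in\mathcal P(\Lambda)\subseteq\partial_BP_\Lambda(u_\Lambda)$.

In case (b), let $Y=\sum_by^b(y^b)^T\in\mathcal P(\Lambda)$, with connected sets $V_b$. Since $\|Z\|=1$, we have $\langle y^b,Zy^b\rangle\le1$. This number is zero unless $V_b$ contains a terminal pair. The sets $V_b$ are disjoint and connected, so at most $4\eta r$ of them contain a pair. Hence $\langle Z,Y\rangle\le4\eta r$, and by Theorem 5.2 the same bound holds for every $Y\in\partial P_\Lambda(u_\Lambda)$.

Now $\langle Z,X\rangle=r$, and the nuclear norm of $Z$ is $2r$. Therefore

$$\|X-Y\|\ge\frac{\langle Z,X-Y\rangle}{2r}\ge\frac12-2\eta=\frac12-\varepsilon.$$

This proves the hardness statement. If the supremum of the errors of the sets $\mathcal M_\Lambda$ were below $1/2$, their membership test would distinguish the two cases for a small enough $\varepsilon$. The last assertion is (13) at $u_\Lambda$, together with the fact that positive semidefiniteness of a rational matrix can be tested in polynomial time. $\square$

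# 6 Conclusion

A polyhedral description of the generalized Jacobian, such as the one in [20], exists at every point exactly for the families with $\nu=1$. For every other family, the proximal mapping is not piecewise smooth and has no finite thresholding decomposition. For $\nu\ge5$, semidefinite descriptions also fail at some point. Unless $\mathrm P=\mathrm{NP}$, no efficiently recognizable surrogate containing the B-subdifferential improves on the matrix interval (13) in the worst case. We have not determined whether the Clarke Jacobian is always semidefinite representable when $2\le\nu\le4$.

# References

[1] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[2] M. Andrews and L. Zhang. Logarithmic hardness of the undirected edge-disjoint paths problem. *J. ACM*, 53, 2006.

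[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[4] L. Avena and A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.*, 31, 2018.

[5] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. *J. Eur. Math. Soc.*; arXiv:2206.06312.

[6] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Autom. Remote Control*, 58, 1997.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43, 1996.

[9] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *J. Mach. Learn. Res.*, 12, 2011.

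[10] X. Li, D. F. Sun, and K.-C. Toh. On efficiently solving the subproblems of a level-set method for fused lasso problems. *SIAM J. Optim.*, 28, 2018.

[11] T. Netzer and D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

[12] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.*, 7, 2021.

[13] P. Radchenko and G. M. James. Variable selection using adaptive nonlinear interaction structures in high dimensions. *J. Amer. Statist. Assoc.*, 105, 2010.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[15] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[16] L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. In *Proc. SODA*, 2025.

[17] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré, and C. Dossal. The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.*, 69, 2017.

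[18] Y. Yu. On decomposing the proximal map. In *Advances in Neural Information Processing Systems*, 2013.

[19] L. Yuan, J. Liu, and J. Ye. Efficient methods for overlapping group lasso. In *Advances in Neural Information Processing Systems*, 2011.

[20] Y. Zhang, N. Zhang, D. F. Sun, and K.-C. Toh. An efficient Hessian based algorithm for solving large-scale sparse group Lasso problems. arXiv:1712.05910, version of December 2017.

[21] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.*, 37, 2009.

[22] *A semismooth Newton method for the proximal point equation in composite convex optimization*. Preprint, arXiv:2612.44569.
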